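# Stochastic PCA with Arbitrary Mini-Batch Schedules: Nearly Matching Upper and Lower Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the leading principal component can be computed when the mini-batch size changes arbitrarily from round to round. The schedule is fixed independently of the samples. Each round multiplies a block of vectors by the covariance of a fresh mini-batch or of the whole data set. The algorithm is given a variance bound, an eigen-gap bound $\Delta$ and a close estimate of the top eigenvalue, but no starting vector.

We show that two explicit functionals of the schedule govern the worst-case error in high dimension $d$. The error stays constant until the first functional reaches order $\log d$. It then decays exponentially in the second, evaluated on the remaining rounds. Our lower bound covers all randomized algorithms in this model. One algorithm matches it for every schedule, up to constants in the threshold and exponent and powers of $\log(1/\Delta)$ in the gap and prefactor. As a consequence, merely reversing a schedule can raise the optimal error from $d^{-\Omega(1)}$ to $(\log d)^{-O(1)}$ at a fixed small gap.

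## 1 Introduction

Given $a_1,\dots,a_n\in\mathbb R^d$, principal component analysis (PCA) seeks the top eigenvector $u_1$ of $C=\frac1n\sum_i a_ia_i^T$. Let $\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues, assume $1-\lambda_2/\lambda_1\ge\Delta$, and put
$$\operatorname{err}(w)=1-\frac{(u_1^Tw)^2}{\|w\|^2},\qquad v=\frac1{\lambda_1^2}\Big\|\frac1n\sum_i(a_ia_i^T-C)^2\Big\|.$$

Variance-reduced methods alternate full passes with mini-batches. Shamir (2015) uses batches of size one, and Xu et al. (2018) obtain acceleration with large batches. Kim and Klabjan (2020) cover every constant batch size. Their methods VR Power and VR HB Power take $O(\log(d/\epsilon))$ epochs from a typical random start, with error measured by a ratio of expectations. An epoch uses one full pass, order $\Delta^{-2}$ samples at fixed variance, and at least order $\Delta^{-1/2}$ iterations. Shift-and-invert methods trade passes against samples differently (Garber et al., 2016; Allen-Zhu, 2018), and Oja's method uses no full pass (Jain et al., 2016).

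Each of these methods follows a particular sequence of batch sizes, in which a full pass is simply the largest batch. To see how far they can be improved, we ask what the best algorithm achieves on an *arbitrary* sequence.

The closest lower bounds concern the two extremes: exact products alone (Simchowitz et al., 2018; Braverman et al., 2020) and samples alone (Garber et al., 2016). Work on noisy power and Krylov iterations gives conditions for specific methods (Simoncini and Szyld, 2003; Hardt and Price, 2014; Aguié et al., 2026). Outside PCA, Wang et al. (2026) optimize batch schedules for SGD, and Tyurin (2024) finds the complexity of stochastic optimization under arbitrary computing speeds.

**Table 1:** Schedules covered by previous analyses and by ours.

| Reference | Schedule | Result |
|---|---|---|
| Shamir (2015) | Periodic, batch size one | Local upper bound |
| Xu et al. (2018) | Periodic, large batches | Local upper bound |
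| Kim and Klabjan (2020) | Periodic, any constant batch size | Global upper bound, ratio of expectations |
| Garber et al. (2016) | Samples only | Statistical lower bound |
| Simchowitz et al. (2018) | Full passes only | Lower bound in high dimension |
| **This paper** | **Every fixed schedule** | **Global upper bound in probability; lower bound in high dimension** |

We make three contributions.

1. We prove a lower bound for every schedule and every randomized algorithm that accesses fresh batches through products (Theorem 3.10). The dimension need only be polynomial in $1/\Delta$, the number of rounds and the block width. The hard data sets have large $n$ and $v$.
2. We nearly match it with one algorithm that uses logarithmically many vectors per round and never looks ahead in the schedule (Theorem 3.5).
3. We show that finding $u_1$ and refining it obey different laws. The $\log d$ full passes that VR HB Power spends on the first task can be removed. Its samples and iterations per epoch are nearly optimal for the second.

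Section 2 gives the model and the algorithm, and Section 3 the bounds. Section 4 treats an inexact top eigenvalue, and Section 5 gives examples. Proofs are in the supplementary material.

## 2 Schedules and a Variance-Reduced Algorithm

Throughout, $\Delta$ is below a sufficiently small absolute constant, $d\ge2$, and
$$\ell=\lceil\log_2(1/\Delta)\rceil,\qquad \Delta_-=\Delta/\ell^8,\qquad\Delta_+=\Delta\ell^2 .$$

### 2.1 Schedules

A *schedule* is a sequence of *precisions* $p_1,\dots,p_M\in(0,\infty]$. An *admissible instance* is a data set with eigen-gap at least $\Delta$, together with batch sizes $b_t\ge vp_t$.

In round $t$, the algorithm chooses at most $q$ vectors and receives their products with $C_t$. This is the average of $a_ia_i^T$ over $b_t$ fresh, independent, uniform indices. If $p_t=\infty$, the round is a full pass and $C_t=C$. Thus
$$E[C_t]=C,\qquad E\|(C_t-C)x\|^2\le\lambda_1^2\|x\|^2/p_t. \tag{1}$$
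The algorithm knows $d$, $\Delta$, the precisions and $\lambda_1$, so we scale $\lambda_1=1$. Its memory and other computations are unrestricted.

A *marking* of an interval $J$ of rounds is a subset of $J$. Deleting $r$ marked rounds leaves $r+1$ possibly empty intervals, which we call *epochs*. For epoch $j$ with total precision $P_j$, put $y_j=\sqrt\Delta\,(1+P_j)^{1/4}$. Define
$$\Gamma_\Delta(J)=\min_{\text{markings}}\sum_j(y_j+y_j^4),\qquad \Lambda_\Delta(J)=\min_{\text{markings}}\sum_j\log(1+y_j). \tag{2}$$
One may think of marked rounds as promoted to full passes. Both functionals increase with $J$, and $\Gamma_\Delta\ge\Lambda_\Delta$.

### 2.2 The Algorithm

We do not optimize constants. Set $\varepsilon_0=e^{-90}$, $c_0^2=400/\varepsilon_0$, and
$$\kappa=\sqrt\Delta/4,\quad\rho=1-\kappa,\quad\beta=\rho^2,\quad\gamma=1-\beta,\quad\Psi(h)=(c_0\ell h)^4\rho^{-8h}.$$

The basic procedure is a heavy ball iteration driven by vectors $z_i$. Its iterates are
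$$x_k=\sum_{i\le k}H_{k+1-i}z_i,\qquad H_h=(1-\beta^h)/\gamma\le\min\{h,1/\gamma\}.$$
Older $z_i$ have larger weights, but more rounds have been available to multiply them.

At step $k$, a dyadic interval $B\subseteq\{0,\dots,k\}$ has *age* $k+1-\max B$. The maximal dyadic intervals whose length is at most their age partition $\{0,\dots,k\}$. For each such $B$, let $\widehat C_B$ be the precision-weighted average of the $C_t$ over the rounds since $z_{\max B}$ was formed. If these include a full pass, let $\widehat C_B=C$. We estimate $(I-C)x_k$ by
$$g_k=x_k-\sum_B\widehat C_B\sum_{i\in B}H_{k+1-i}z_i. \tag{3}$$

> **Algorithm 1** Run$(w)$
>
> Set $x_{-1}=0$, $x_0=z_0=\gamma^2w$, and $m_0^{(j)}=0$ for $0\le j<\ell$.
>
> **for** $k=0,1,\dots$ **do**
> 1. Consume at least one round. Continue until, for every $i\le k$, the rounds since $z_i$ was formed have total precision at least $\Psi(k+1-i)$.
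> 2. Compute $g_k$ by (3).
> 3. $z_{k+1}\leftarrow\gamma^2\beta^{k+1}w-g_k+\frac1{2\ell}\sum_jm_k^{(j)}$.
> 4. $x_{k+1}\leftarrow x_k+\beta(x_k-x_{k-1})+z_{k+1}$.
> 5. $m_{k+1}^{(j)}\leftarrow\rho\big((1-2^{-j})m_k^{(j)}+2^{-j}g_k\big)$ for all $j$.

Let $K_0$ be the least integer with $\rho^{K_0}\le\varepsilon_0/(34\ell)$, and let $S=\lceil\log d\rceil$.

> **Algorithm 2** Scheduled HB Power
>
> Draw $w_0\sim N(0,I)$ and a uniform $s^*\in\{1,\dots,S\}$.
>
> **for** $s=1,\dots,s^*$ **do**: take $K_0$ steps of Run$(w_{s-1})$ and set $w_s=x_{K_0}+\xi_sw_{s-1}$, with $\xi_s$ uniform on $[-\varepsilon_0,\varepsilon_0]$.
>
> Execute Run$(w_{s^*})$ until the schedule ends, and return its last iterate.

The estimator combines nested variance reduction (Zhou et al., 2018) with the dyadic bookkeeping of Datar et al. (2002). The moving averages damp every time scale slightly, much like the fractional filters of Oustaloup et al. (2000).

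## 3 Convergence Analyses

### 3.1 Notation

Let $A=I-C$, and let $x^\perp$ be the component of $x$ orthogonal to $u_1$. For a sequence $x$, write
$$\|x\|_K^2=\sum_{k=0}^K\rho^{-2k}\|x_k\|^2,\qquad\hat x(\zeta)=\sum_{k\ge0}\rho^{-k}x_k\zeta^k.$$
Put $e_k=g_k-Ax_k$ and $f_k=\gamma^2\beta^kw$, so that $\|f\|_K\le\gamma^{3/2}\|w\|$. Define a filter $F$ and a sequence $r$ by
$$F(\zeta)=1-\frac1{2\ell}\sum_{j=0}^{\ell-1}\frac{2^{-j}\zeta}{1-(1-2^{-j})\zeta},\qquad \hat r=\hat f-\frac\zeta\rho F\hat e.$$
For a run of $K$ steps, let $Y=\gamma^{-3/2}\|r-f\|_K$. The letter $c$ denotes a sufficiently large absolute constant.

### 3.2 Upper Bound

**Lemma 3.1.** *For any errors $e_k$, we have $\|z\|_K\le12\ell\|r\|_K$ and $\|r-f\|_K\le2\|e\|_{K-1}$. For $k\le K$,*
$$|u_1^Tx_k-u_1^Tw|\le2\rho^k\|w\|+Y,\qquad\|x_k^\perp\|\le17\ell\rho^k(\|w\|+Y).$$

This is a frequency-domain stability estimate in the spirit of Lessard et al. (2016). Errors are amplified only by $O(\ell)$, which the waiting rule absorbs.

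**Lemma 3.2.** *For fixed $w$ and $K$, we have $E[Y^2]\le\varepsilon_0^2\|w\|^2$.*

Next, a run that takes few steps certifies that the schedule has a cheap marking.

**Lemma 3.3.** *Suppose a run starts at the beginning of $J$ and completes exactly $K$ steps in $J$. Then $J$ has a marking with $P_j<\Psi(h_j)$ for positive integers $h_j$ summing to $K+1$. If a step ends at the last round of $J$, that round is marked.*

With only a variance bound, a rare batch could destroy the component along $u_1$. The random shifts $\xi_s$ prevent this without any dimension-dependent increase in precision.

**Lemma 3.4.** *If the schedule allows $S$ runs of $K_0$ steps, then $|u_1^Tw_{s^*}|\ge0.9\|w_{s^*}\|$ with probability at least $0.94$.*

**Theorem 3.5.** *Suppose $\Gamma_{\Delta_-}([1,t_0])\ge c\log d$ for some $t_0\le M$. On every admissible instance, with probability at least $0.9$, Algorithm 2 returns $w$ with*
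$$\operatorname{err}(w)\le c\,\ell^2\exp\big(-\Lambda_{\Delta_-}((t_0,M])/c\big).$$
*It uses $q\le6(1+\log_2M)$ vectors per round.*

### 3.3 Lower Bound

Fix $0\le t_0\le M$, put $Z=\max\{M,q,1/\Delta\}$, and assume
$$d\ge Z^c,\qquad\Gamma_{\Delta_+}([1,t_0])\le(\log d)/c. \tag{4}$$
We may assume $p_t\ge1/M$. Indeed, adding $1/M$ to each precision at most doubles both functionals, and an instance admissible for the new schedule is admissible for the old one.

The hard instance is a tree with a root $0$ and three arms. Two arms make $u_1$ hard to find, and the third makes it hard to refine. Site $j$ has mass $\mu_j$, with $\mu_0=1$. Edge $j$ joins site $j$ to its parent $j^-$ and has resistance $R_j$.

**Two search arms.** Let $m$ be the largest power of two not exceeding $1/(64\ell\sqrt\Delta)$. Put $h_i=\gcd(i,m)$ and $L=\sum_{i=1}^mh_i\le m\ell$. Each arm has sites $1,\dots,m$, with
$$R_i=16Lh_i,\qquad\mu_i=(h_i+h_{i+1})/L\ \ (i<m),\qquad\mu_m=h_m/L.$$

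**The tail.** Take a marking that attains $\Lambda_{\Delta_+}((t_0,M])$, and put $y_j=\sqrt\Delta(1+P_j)^{1/4}$. For each epoch in order, append a segment of
$$n_j=1+\max\{1,\lceil\log_2(1/y_j)\rceil\}$$
sites, each with parameter $r_i=1-(1+16y_j)^{-4}$. Append a final site $N$ with $r_N=1$. Starting from $T_0=2$ and $r_0=1/2$, set
$$T_{i+1}=(1-r_i)T_i,\qquad\mu_i=r_iT_i,\qquad R_i=\frac{T_i^{-1}-T_{i-1}^{-1}}{16\Delta}.$$

**The covariance.** Define a symmetric matrix $\mathcal L$ by
$$x^T\mathcal Lx=\sum_j\big(x_j/\sqrt{\mu_j}-x_{j^-}/\sqrt{\mu_{j^-}}\big)^2/R_j.$$
Its entry on edge $j$ is $-\delta_j$, where $\delta_j=1/(R_j\sqrt{\mu_j\mu_{j^-}})$. Put $\pi_{j,t}=\min\{1,128\delta_j^2p_t\}$.

The tree has $N_0<Z^2$ edges. Attach a copy of $\mathbb R^D$ to each site, with $D=\lfloor d/(N_0+1)\rfloor\ge\max\{Z^{200},\sqrt d\}$, and pad with zero coordinates. Fix a unit vector $s\in\mathbb R^D$. For $a=1,2$, let $\Pi_a=ss^T+\Pi_a'$, where the $\Pi_a'$ are independent uniform projections of rank $\lfloor D/16\rfloor$ in $s^\perp$.

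Let $\Pi$ act as $\Pi_a$ at the leaf of search arm $a$ and as the identity elsewhere. Let $U$ apply an independent Haar orthogonal matrix $U_j$ at each site. Set
$$C=U\Pi\big((I-\mathcal L)\otimes I_D\big)\Pi U^T.$$

**The data.** Split each diagonal entry of $I-\mathcal L$ equally among the incident edges. This writes $I-\mathcal L=\sum_j\Sigma_j$, with $\Sigma_j$ supported on the two ends of edge $j$. A sample is $\sqrt{N_0}\,U\Pi g$, where $j$ is uniform and $g\sim N(0,\Sigma_j\otimes I_D)$. Take $b_t=\lceil3N_0Dp_t\rceil$. We pass to a finite data set at the end.

Below, "with high probability" means with probability $1-o(1)$ as $D\to\infty$, uniformly over algorithms and parameters satisfying (4).

**Lemma 3.6.** *Each $\Sigma_j$ has diagonal entries in $[1/4,1]$ on its edge, and $\delta_j\le1/16$. On search edge $i$, $\pi_{i,t}\le p_t/h_i^4$. On edges inside tail segment $j$, $\pi_{i,t}\le p_t/(2(1+P_j))$. Moreover $\lambda_1=1$ and $v\le N_0(2D+4)$. With high probability, the eigen-gap is at least $\Delta$ and $u_1\propto(\sqrt{\mu_j}\,U_js)_j$.*

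We track what the algorithm knows through subspaces of $\mathbb R^D$. Write $\theta(V)=\operatorname{dist}^2(s,V)$ and $I(V)=1/\theta(V)$, and abbreviate $\theta_j=\theta(V_j)$ and $I_j=I(V_j)$.

**Lemma 3.7.** *Let $\eta=D^{-1/4}$. Any algorithm can be coupled with subspaces $V_j\subseteq V_{j^-}$ at the sites and subspaces $V_a^\circ$ of the two leaf spaces. All are initially zero and change through at most $D^{1/40}$ operations. With high probability, every operation is of one of the following types.*

1. *Query: $\theta_j'\ge(1-\eta)\theta_j$ for all $j$.*
2. *Product, once per round, when each $V_a^\circ$ equals its leaf space: $\theta_0'\ge(1-\eta)\theta_0$ and, for $j\ne0$,*
$$\theta_j'\ge(1-\eta)\big((1-\pi_{j,t})\theta_j+\pi_{j,t}\theta_{j^-}\big).$$
3. *Projection at leaf $a$: for some $\xi\ge0$ and $\tau^2\le32\xi$, $I(V_a^\circ)$ increases by exactly $\xi+\tau^2$. On arm $a$ and at the root, $I_j'\le(I_j+\tau^2)/(1-\eta)$. Nothing else changes.*

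*Only projections change $V_a^\circ$. At the end, the output satisfies $\operatorname{err}(w)\ge\mu_N\theta_N/6$.*

The reduction to subspaces is related to the simulation argument of Chewi et al. (2023). The product recursion also arises for cascaded Gaussian channels with feedback (Domanovitz et al., 2023). Here it shows that information moves like a random walker, as in the probabilistic chains of Arjevani et al. (2023). Placing two constraints at opposite ends of a path follows Arjevani and Shamir (2015) and Scaman et al. (2017).

**Lemma 3.8.** *On the event of Lemma 3.7, all $\theta_j\ge1/2$ after round $t_0$.*

**Lemma 3.9.** *On the same event, at the end, $\mu_N\theta_N\ge\frac14\exp\big(-O(\Lambda_{\Delta_+}((t_0,M]))\big)$.*

**Theorem 3.10.** *Suppose (4) holds. For every randomized algorithm with block width $q$, there is an admissible finite data set in $\mathbb R^d$, with $\lambda_1=1$, on which*
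$$\operatorname{err}(w)\ge c^{-1}\exp\big(-c\,\Lambda_{\Delta_+}((t_0,M])\big)$$
*with probability at least $0.9$.*

To compare the theorems, let $t^*$ be the first round with $\Gamma_\Delta([1,t^*])\ge x$. Put $\mathcal V(\Delta,x)=\Lambda_\Delta((t^*,M])$, or zero if there is no such round. For $d\ge Z^c$ and $q\ge6(1+\log_2M)$, the least error $\epsilon^*$ that can be guaranteed with probability $0.9$ satisfies
$$\frac1c\,\mathcal V(\Delta_-,c\log d)-O(\log\ell)\ \le\ \log\frac1{\epsilon^*}\ \le\ c\,\mathcal V\Big(\Delta_+,\frac{\log d}c\Big)+O(1).$$
For the right inequality, take $t_0=t^*-1$ and mark round $t^*$, or take $t_0=M$ if $t^*$ does not exist.

## 4 Practical Considerations

Kim and Klabjan set their parameters from $\lambda_1$ and $\lambda_2$. Our method relies more heavily on $\lambda_1$, but does not need its exact value.

**Proposition 4.1.** *A modification of Algorithm 2 satisfies Theorem 3.5 given only an estimate $\hat\lambda$ with $\lambda_1\le\hat\lambda\le(1+\Delta/(c\ell^3))\lambda_1$.*

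The modification scales $\hat\lambda$ to one and uses $\Delta/2$ as the gap bound. In the final run, it projects $g_k$ orthogonally to $x_k$ once $\rho^k\le\varepsilon_0/(800\ell^2)$. The accuracy required of $\hat\lambda$ does not depend on the target error.

## 5 Examples

All lower bounds in this section assume $d\ge Z^c$.

### 5.1 Periodic Schedules

Repeat $\tau$ times a full pass followed by $m-1$ rounds of precision $p$. With $\varphi(P)=\log(1+\sqrt\Delta(1+P)^{1/4})$,
$$\Lambda_\Delta=\varphi(0)+\tau\min\{m\varphi(0),\ \varphi((m-1)p)\}. \tag{5}$$
Indeed, every full pass must be marked. By concavity, $j$ further marks in a period cost at least $j\varphi(0)+\varphi((m-1-j)p)$, which is least at $j=0$ or $j=m-1$.

A constant-factor gain per period therefore requires $m\gtrsim\Delta^{-1/2}$ and $mp\gtrsim\Delta^{-2}$, up to powers of $\ell$. These are the orders of VR HB Power, with $v$ as the variance parameter. At the other extreme, spending $n$ samples per period in small batches gives $\tilde O(1+(v/n)^{1/4}\Delta^{-1/2})$ passes. This is the form of the accelerated bound of Garber et al. (2016).

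### 5.2 Reordering

Take $\Delta^{-0.4}$ full passes and $\Delta^{-1}$ rounds of precision one, with $d$ polynomial in $1/\Delta$. If the passes are evenly spaced, then (5) and Theorem 3.5, split at the midpoint, give error $\exp(-\Delta^{-0.05+o(1)})$. If the rounds are sorted in either direction, marking the passes gives $\Gamma_{\Delta_+}=o(1)$. Every algorithm then has constant error.

### 5.3 Reversal

Fix $\Delta$ and let $d\to\infty$. Let $J_1$ consist of $\lceil c\log d/\sqrt{\Delta_-}\rceil$ rounds of precision $\Delta_-^{-3/2}$. Directly from (2),
$$\Gamma_\Delta(J)\ge\sum_{t\in J}\min\{\sqrt\Delta,\Delta^2p_t\},$$
so $J_1$ completes the search with no full pass.

Let $J_2$ be periodic, with the same precision, $m=1+\lceil\Delta_-^{-1/2}\rceil$ and $\tau=\lfloor\alpha\log d\rfloor$. Choose $\alpha=\alpha(\Delta)>0$ so small that $\Gamma_{\Delta_+}(J_2)\le(\log d)/c$. By (5), $\Lambda_{\Delta_-}(J_2)\ge\tau/2$. Thus $J_1$ followed by $J_2$ achieves error $d^{-\Omega(1)}$.

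In the reversed schedule, the search uses up all of $J_2$. The empty marking gives $\Lambda_{\Delta_+}(J_1)=O(\log\log d)$, so every algorithm has error at least $(\log d)^{-O(1)}$.

## 6 Conclusion

In high dimension, two minimizations over ways of cutting a schedule into epochs describe its value for PCA. One measures search and the other refinement. Our lower bound does not cover small $v$, reused batches, or direct access to individual data vectors. The exact powers of $\log(1/\Delta)$ also remain open.

## References

Aguié, P., Even, M., and Massoulié, L. (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.

Allen-Zhu, Z. (2018). Katyusha X: Simple momentum method for stochastic sum-of-nonconvex optimization. *ICML*.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

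Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.

Datar, M., Gionis, A., Indyk, P., and Motwani, R. (2002). Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.

Diaconis, P., Eaton, M., and Lauritzen, S. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*.

Domanovitz, E., Khina, A., Philosof, T., and Kochman, Y. (2023). Information velocity of cascaded Gaussian channels with feedback. arXiv:2311.14223.

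Garber, D., Hazan, E., Jin, C., Kakade, S., Musco, C., Netrapalli, P., and Sidford, A. (2016). Faster eigenvector computation via shift-and-invert preconditioning. *ICML*.

Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.

Jain, P., Jin, C., Kakade, S., Netrapalli, P., and Sidford, A. (2016). Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*.

Kim, C. and Klabjan, D. (2020). Stochastic variance-reduced algorithms for PCA with arbitrary mini-batch sizes. *AISTATS*.

Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*.

Mahler, K. (1962). On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*.

Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Mathematica*.

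Oustaloup, A., Levron, F., Mathieu, B., and Nanot, F. (2000). Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Transactions on Circuits and Systems I*.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.

Shamir, O. (2015). A stochastic PCA and SVD algorithm with an exponential convergence rate. *ICML*.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.

Simoncini, V. and Szyld, D. (2003). Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM Journal on Scientific Computing*.

Tyurin, A. (2024). Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.

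Wang, J., Li, B., Zhou, Z., et al. (2026). Fast catch-up, late switching: Optimal batch size scheduling via functional scaling laws. arXiv:2602.14208.

Xu, P., He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2018). Accelerated stochastic power iteration. *AISTATS*.

Zhou, D., Xu, P., and Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## A Supplementary Material

### A.1 Main Results

#### A.1.1 Upper Bound

**Proof of Lemma 3.1.** On the closed unit disc, $|F-1|\le1/2$. Multiplication by a bounded analytic function is causal, and by Parseval's identity its norm is at most the supremum of its modulus. Hence $\|r-f\|_K\le2\|e\|_{K-1}$.

Put $Q=(1-\zeta/\rho)(1-\rho\zeta)$. The updates give $\hat z=Q\hat x=\hat f-(\zeta/\rho)F\hat g$. On an eigenspace of $A$ with eigenvalue $\alpha$, this reads
$$\chi_\alpha\hat x=\hat r,\qquad\chi_\alpha=Q+\alpha\zeta F/\rho.$$
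For $\alpha=0$ we get $z=r$. Now let $\alpha\in[\Delta,1]$. We have $\chi_\alpha(0)=1$ and
$$\rho\chi_\alpha/\zeta=\rho(\zeta+1/\zeta)-1-\rho^2+\alpha F.$$
In the upper half of the disc, $\operatorname{Im}(\zeta+1/\zeta)\le0$ and $\operatorname{Im}F<0$. For $\zeta\in(0,1]$ the expression is at least $\alpha/2-\kappa^2>0$. For $\zeta\in[-1,0)$ it is at most $3/2-(1+\rho)^2<0$. By conjugation, $\chi_\alpha$ has no zero in the closed disc.

For $\zeta=e^{i\omega}$ with $0\le\omega\le\pi$, put $\nu=|1-\rho\zeta|^2$. Then $\rho|Q|=\nu$ and $\rho|\chi_\alpha|=|\alpha F-\nu|$. We claim that
$$|\alpha F-\nu|\ge\nu/(12\ell). \tag{6}$$
If $\nu\le\Delta/4$, use $\operatorname{Re}(\alpha F)\ge\Delta/2$. If $\omega\ge\pi/2$, use $\nu\ge1.9$ and $|\alpha F|\le1.5$.

Otherwise $4\kappa^2<\nu\le\kappa^2+\omega^2$, so $\kappa<\omega<\pi/2$. Choose $j<\ell$ with $\omega/2\le2^{-j}\le2\omega$. All terms of $\operatorname{Im}F$ have the same sign, so
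$$|\operatorname{Im}F|\ge\frac1{2\ell}\cdot\frac{2^{-j}\sin\omega}{4^{-j}+\omega^2}\ge\frac1{8\ell}.$$
The distance from $\nu$ to the line $\mathbb RF$ is $\nu|\operatorname{Im}F|/|F|$. This proves (6), and hence $\|z\|_K\le12\ell\|r\|_K$.

The mean of $\nu^{-2}$ on the circle is $(1+\beta)/\gamma^3\le2/\gamma^3$. Applying Cauchy–Schwarz to the coefficients of $1/\chi_\alpha$ gives
$$\|x_k^\perp\|\le17\ell\rho^k\gamma^{-3/2}\|r\|_k\le17\ell\rho^k(\|w\|+Y). \tag{7}$$

Finally, $u_1^Tx_k=\sum_iH_{k+1-i}u_1^Tr_i$. The contribution of $f$ is $\sigma_ku_1^Tw$, where
$$0\le1-\sigma_k=\beta^{k+1}(1+(k+1)\gamma)\le2\rho^k.$$
The contribution of $r-f$ is at most $\gamma^{-1}\sum_i\|r_i-f_i\|\le Y$. □

**Proof of Lemma 3.2.** The vector multiplied by $\widehat C_B$ in (3) is determined before the rounds that form $\widehat C_B$. By (1) and the waiting rule, the mean squared error of this product is at most the vector's mean squared norm divided by $\Psi(\text{age of }B)$.

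For $i\in B$, that age is at least $(k+1-i)/2$. The triangle inequality in $L^2$ gives
$$\|e_k\|_{L^2}\le\sum_{h=1}^{k+1}h\,\Psi(h/2)^{-1/2}\|z_{k+1-h}\|_{L^2}.$$
The weighted sum of this kernel is
$$\sum_h\rho^{1-h}h\,\Psi(h/2)^{-1/2}\le\frac4{c_0^2\ell^2}\sum_h\frac{\rho^h}h\le\frac4{c_0^2\ell}.$$
Young's convolution inequality and Lemma 3.1 now yield
$$\|Y\|_{L^2}\le\frac{96}{c_0^2}\big(\|w\|+\|Y\|_{L^2}\big)\le\frac{\varepsilon_0}4\big(\|w\|+\|Y\|_{L^2}\big). \tag{8}$$
All quantities are finite, so rearranging proves the claim. □

**Proof of Lemma 3.3.** Let $t(k)$ be the round at which step $k$ ends. Put $t(-1)=\min J-1$ and $t(K)=\max J+1$.

For each $0\le k\le K$, there is an $i\le k$ such that the rounds strictly between $t(i-1)$ and $t(k)$ have total precision below $\Psi(k+1-i)$. If $t(k)=t(k-1)+1$, take $i=k$. Otherwise take an index that violated the waiting rule at round $t(k)-1$.

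Start from $k=K$ and declare those rounds an epoch, with $h=k+1-i$. If $i>0$, mark $t(i-1)$ and repeat with $k=i-1$. The values $h$ sum to $K+1$. If step $K-1$ ends at $\max J$, the first choice is $i=K$, which marks that round. □

**Proof of Lemma 3.4.** Continue the loop to $s=S$ for the analysis. The rounds used by each run depend only on the schedule. Run $s$ therefore applies a random linear map $\mathcal M_s$, and these maps, the shifts and $w_0$ are independent. By Lemmas 3.1 and 3.2, for fixed $w$,
$$\|\mathcal M_sw-u_1u_1^Tw\|_{L^2}\le3\varepsilon_0\|w\|. \tag{9}$$
Let $\mathcal P=(\mathcal M_S+\xi_SI)\cdots(\mathcal M_1+\xi_1I)$. We first find a large coefficient of $u_1^T\mathcal Pu_1$ as a polynomial in the shifts.

Start from $v_0=u_1$. If $\|\mathcal M_sv_{s-1}-u_1u_1^Tv_{s-1}\|\le\|v_{s-1}\|/4$, set $v_s=\mathcal M_sv_{s-1}$. Otherwise put $s$ in a set $\mathcal B$ and set $v_s=v_{s-1}$. By (9), $E|\mathcal B|\le144\varepsilon_0^2S$.

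By induction, $|u_1^Tv_s|\ge\frac34\|v_s\|$ and $|u_1^Tv_s|\ge\frac12|u_1^Tv_{s-1}|$. The coefficient of $\prod_{s\in\mathcal B}\xi_s$ is $u_1^Tv_S$, which has modulus at least $2^{-S}$. Lemma A.1, applied conditionally on the maps, gives $E\log|u_1^T\mathcal Pu_1|\ge-2S$.

Given $\mathcal P$, the variable $u_1^Tw_S$ is centered Gaussian with standard deviation at least $|u_1^T\mathcal Pu_1|$. Thus $E\log\|w_S\|\ge-2S-1$, while $E\log\|w_0\|\le S/2$.

For $R=\|w_{s^*}\|/\|w_{s^*-1}\|$, telescoping gives $E\log R\ge-3.5$. By (9), $E(\log R)_+\le4\varepsilon_0$, so $E(\log R)_-\le4$. Hence $R\ge e^{-80}$ with probability at least $0.95$. Also by (9), $\|w_{s^*}^\perp\|\le40\varepsilon_0\|w_{s^*-1}\|$ with probability at least $0.99$. Together these imply the claim. □

**Proof of Theorem 3.5.** Apply Lemma 3.3 to a complete or incomplete run of at most $K_0$ steps. Since $\rho^{-K_0}=O(\ell)$ and $K_0=O(\log\ell/\sqrt\Delta)$, its epochs satisfy, at gap $\Delta_-$,
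$$\sum_jy_j\le2c_0\sqrt\Delta\,\ell^{-3}\sum_jh_j\rho^{-2h_j}=O(1).$$
Their cost in $\Gamma$ is therefore $O(1)$. These markings concatenate, because complete runs end at marked rounds. If $[1,t_0]$ allowed fewer than $S$ complete runs, we would have $\Gamma_{\Delta_-}([1,t_0])=O(S)$, contrary to the hypothesis. So Lemma 3.4 applies, and the final run covers $(t_0,M]$.

Suppose that run takes $K$ steps. We have $\log(1+2c_0\sqrt\Delta\,h\rho^{-2h})=O(\kappa h)$, so Lemma 3.3 gives
$$\Lambda_{\Delta_-}((t_0,M])=O(\kappa(K+1)).$$
With conditional probability at least $0.99$, $Y\le0.1\|w_{s^*}\|$. If $\rho^K\le0.1$, Lemma 3.1 then gives $\operatorname{err}(x_K)\le(40\ell)^2\rho^{2K}$. Otherwise this bound is trivial. This proves the error estimate.

For the block width, note that the inner sum in (3) is a linear combination of $\sum_{i\in B}z_i$ and $\sum_{i\in B}\beta^{\max B-i}z_i$. We multiply these two vectors in every round from their creation until their last use. Once $B$ has age $3|B|$, its dyadic parent has length at most its own age, so $B$ is never used again. At most three intervals of each length are therefore active. □

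**Proof of Proposition 4.1.** After scaling, take $A=\lambda_1I-C$ and $\mu=1-\lambda_1$. The spectrum of $A$ lies in $\{0\}\cup[\Delta/2,1]$. Let $k_1\ge K_0$ be the first projected step.

Before step $k_1$, the error $e_k$ has the additional term $\mu x_k$. The proof of Lemma 3.1 gives $\|x_k\|\le18\ell\gamma^{-3/2}\|r\|_k$. The additional terms thus have weighted norm $O(\mu\ell^3/\Delta)\|r\|_K$. For large $c$, they change $\varepsilon_0/4$ in (8) to at most $\varepsilon_0/2$. The search runs remain linear, so Lemma 3.4 still holds.

From step $k_1$ on, projection does not increase the sampling error, and the additional term has norm $x_k^TAx_k/\|x_k\|$. By (6), $\alpha/2\le|\alpha F|\le13\ell|\alpha F-\nu|$. Hence $\alpha/|\chi_\alpha|^2\le312\ell^2/\nu$. The mean of $1/\nu$ is $1/\gamma$, so, as in (7),
$$x_k^TAx_k\le312\ell^2\rho^{2k}\gamma^{-1}\|r\|_k^2.$$
Normalize $\|w_{s^*}\|=1$ and assume the search succeeded. If $Y\le0.1$, then $\|x_k\|\ge1/2$ for $k\ge k_1$, and the additional term is at most $800\ell^2\gamma^2\rho^{2k}$. These thresholds have weighted norm at most $\varepsilon_0\gamma^{3/2}$.

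Consider an auxiliary run that drops the additional term whenever it exceeds its threshold. For this run, the argument for (8) gives $\|Y\|_{L^2}\le3\varepsilon_0$. With probability at least $0.99$, $Y\le0.1$. Then nothing is dropped and the two runs coincide. The proof of Theorem 3.5 now applies. □

#### A.1.2 Lower Bound

**Proof of Lemma 3.6.** On search edge $i$, both endpoint masses are at least $h_i/L$. Thus $1/(R_i\mu)\le1/(16h_i^2)$ at both ends. On the tail, all $r_i\ge16\sqrt\Delta$, so
$$\frac1{R_i\mu_i}=\frac{16\Delta}{r_{i-1}r_i}\le\frac1{16},\qquad\frac1{R_i\mu_{i-1}}=\frac{16\Delta(1-r_{i-1})}{r_{i-1}^2}\le\frac1{16}.$$
Inside segment $j$, the common parameter satisfies $r\ge16y_j/(1+16y_j)$. Hence
$$\delta_i^2=256\Delta^2(1-r)/r^4\le1/(256(1+P_j)).$$
Degrees are at most three, so the claims about $\Sigma_j$ and $\pi$ follow.

The Gaussian fourth-moment formula gives $E[\|g\|^2gg^T]\preceq(2D+4)\Sigma_j\otimes I_D$ on edge $j$. Summing over edges and projecting gives the bound on $v$. Also $0\preceq C\preceq I$, and the stated vector has eigenvalue one.

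For the gap, consider $f_j\in\mathbb R^D$ with the two leaf values in the ranges of $\Pi_1$ and $\Pi_2$. Put $\mathcal E=\sum_j\|f_j-f_{j^-}\|^2/R_j$. By the min–max principle, it suffices to show that $\sum_j\mu_j\|f_j\|^2\le\mathcal E/\Delta$ whenever $f_0\perp s$.

Represent the range of $\Pi_2'$ as the range of a Gaussian matrix. Lemma A.3(a) then gives $\|\Pi_1'\Pi_2'\|\le2/3+o(1)\le3/4$ with high probability. In that case $\|\Pi_1'+\Pi_2'\|\le7/4$.

Each search arm has mass at most two and total resistance $16L^2$. Cauchy–Schwarz along the arms gives
$$\tfrac14\|f_0\|^2\le\sum_a\|(I-\Pi_a)f_0\|^2\le16L^2\mathcal E.$$
It also bounds the search arms' contribution to $\sum_j\mu_j\|f_j-f_0\|^2$ by $32L^2\mathcal E$. By Lemma A.2, the tail contributes at most $\mathcal E/(4\Delta)$. The total mass is at most six, so
$$\sum_j\mu_j\|f_j\|^2\le\big(832L^2+1/(2\Delta)\big)\mathcal E\le\mathcal E/\Delta. \qquad\square$$

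**Proof of Lemma 3.7.** We reveal $U_j$ on $V_j$, and $\Pi_a$ on $V_a^\circ+\mathbb Rs$, where $V_a^\circ$ is $\Pi_a$-invariant. We also reveal the algorithm's random seed and, as they are drawn, the Gaussian samples before $U\Pi$ is applied. Given this information, the rotations and projections are independent and uniform subject to their revealed restrictions. Each operation below preserves this property.

To *add a vector at $j$* means to add it to $V_j$ and to all ancestors' spaces. Before each operation, let $\mathcal S=V_0+\mathbb Rs$. The operation introduces some *noise vectors*. We first compute as if these were orthonormal and orthogonal to $\mathcal S$, and then bound the error.

*Query.* For a component $w_j$ of a query, reveal $U_j^Tw_j$. If it is outside $V_j$, its normalized residual is uniform on the unit sphere of $V_j^\perp$. Add this noise vector at $j$. In the ideal computation, no distance changes.

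*Projection.* Take $x$ in the leaf space but outside $V_a^\circ$. Write
$$x=\tilde x+\sigma s+x^\circ,\qquad x^\circ\in V_a^\circ,\quad\tilde x\perp V_a^\circ+\mathbb Rs.$$
Inductively $s\notin V_0$, so $\tilde x\ne0$. By uniformity,
$$\Pi_a\tilde x=\phi\tilde x+\sqrt{\phi(1-\phi)}\,\|\tilde x\|\,g.$$
Here the noise vector $g$ is a uniform unit vector orthogonal to $V_a^\circ$, $s$ and $x$. The Beta variable $\phi$ has mean $1/16+o(1)$ and variance $O(1/D)$, so $\phi\ge1/32$ except with probability $O(1/D)$.

Add $\Pi_ax$ at the leaf, and add $x$ and $\Pi_ax$ to $V_a^\circ$. Modulo $V_a^\circ+\mathbb Rx$, the vector $\Pi_ax$ is a multiple of $g+\tau s$, where
$$\tau^2=\xi(1-\phi)/\phi\le32\xi,\qquad\xi=\sigma^2/\|\tilde x\|^2.$$
For a unit vector $g\perp V+\mathbb Rs$, minimizing $(1-\tau u)^2\theta(V)+u^2$ over $u$ gives
$$I\big(V+\mathbb R(g+\tau s)\big)=I(V)+\tau^2.$$
This identity applies exactly, twice, to $V_a^\circ$. It applies in the ideal computation to the leaf and its ancestors.

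*Product.* After processing the round's queries, perform projections until each $V_a^\circ$ equals its leaf space. For every query $w$, the component of $\Pi U^Tw$ at site $j$ now lies in $V_j$. Let $X_j\subseteq V_{j^-}$ be the span of these components at $j$ and $j^-$. It has dimension at most $2q$.

For a full pass, add $X_j$ at every $j\ne0$. Then $V_j'\subseteq V_{j^-}$ and $V_0'=V_0$, which is the claim with $\pi_{j,t}=1$.

For a mini-batch, let $b$ be the number of samples on edge $j$. By Chebyshev's inequality, $Dp_t\le b\le6Dp_t$ except with probability $O(Z/D)$. Up to scalar factors, the child and parent coordinates of these samples form the matrices
$$G\quad\text{and}\quad\varrho G+\sqrt{1-\varrho^2}\,G'.$$
Here $G$ and $G'$ are independent standard Gaussian $D\times b$ matrices, and $\varrho\le4\delta_j\le1/4$. Put
$$(\Xi_0,\Xi_1,\Xi_2,\Xi_3)=\big(GG'^T,\ GG^T-bI,\ G'G^T,\ G'G'^T-bI\big)/\sqrt{bD}$$
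and $\vartheta^2=\varrho^2b/((1-\varrho^2)D)\le128\delta_j^2p_t$.

For $x$ in an orthonormal basis of $X_j$, add $\vartheta x+\Xi_0x$, $\Xi_1x$, $\Xi_2x$ and $\Xi_3x$ at $j$. The noise vectors are the $\Xi_ix$. Expanding the sample covariance shows that this edge's contribution at the child lies in $V_j'$. The parent's space contains $X_j$, and hence all four noise families, so it contains the contribution at the parent.

Descendant edges enlarge $V_j$ only by noise vectors, because their spaces $X$ already lie in $V_j$. The ideal distance at the root is therefore unchanged. At $j\ne0$, the ideal squared distance is
$$\min_{y\in V_j,\,x\in X_j}\big(\|s-y-\vartheta x\|^2+\|x\|^2\big)\ \ge\ \theta_{j^-}+\frac{\theta_j-\theta_{j^-}}{1+\vartheta^2}.$$
The inequality follows by allowing all $x\in V_{j^-}$. Since $\vartheta^2/(1+\vartheta^2)\le\pi_{j,t}$, this is the required bound.

Finish the round with projections until each $V_a^\circ$ again equals its leaf space. The answers are now determined by the revealed information.

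*Errors.* A round adds at most $27qZ^2$ dimensions and uses at most that many operations. The total dimension and the number of operations are therefore below $Z^5\le D^{1/40}$.

Consider the Gram matrix of an operation's noise vectors together with an orthonormal basis of $\mathcal S$. Each entry differs from that of the identity by $O(Z^6/\sqrt D)$ in expectation. For uniform unit vectors this is immediate.

For products, the $\mathcal S$-component of $\Xi_ix$ has mean square $O(Z^5/D)$. The vectors $G^Tx/\sqrt b$ and $G'^Tx/\sqrt b$ are orthonormal up to inner-product errors of mean size $O(b^{-1/2})$, where $b\ge D/Z$. They are independent of the rows of $G$ and $G'$ in $\mathcal S^\perp$. Multiplying by those rows and dividing by $\sqrt D$ adds errors of mean size $O(D^{-1/2}+Z^5/D)$. Different edges are independent.

Sum over entries, apply Markov's inequality, and take a union bound over operations. With high probability, every Gram matrix is within $\eta$ of the identity in operator norm. Every true squared distance is then at least $1-\eta$ times its ideal value.

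Finally, process the output as one more query, so that $U_j^Tw_j\in V_j$. Cauchy–Schwarz gives
$$\operatorname{err}(w)\ge\sum_j\mu_j\theta_j\Big/\sum_j\mu_j\ge\mu_N\theta_N/6. \qquad\square$$

**Proof of Lemma 3.8.** Extend the probabilities $\pi_{i,t}$ of a search arm with period $m$. Let a walker $X_t$ on the nonnegative integers move from $i-1$ to $i$ in round $t$ when an independent uniform variable $\upsilon_t$ is at most $\pi_{i,t}$. Define
$$W_i(t)=E\big[65^{X_{t_0}/m}\mid X_t=i\big],\qquad0\le i\le m.$$
These weights are at least one, nondecreasing in $i$ and nonincreasing in $t$. They satisfy $W_m=65W_0$ and, for $i<m$,
$$W_i(t-1)=(1-\pi_{i+1,t})W_i(t)+\pi_{i+1,t}W_{i+1}(t). \tag{10}$$

We first bound the largest weight $W^*=W_m(0)$. Take a marking attaining $\Gamma_{\Delta_+}([1,t_0])$, an epoch of precision $P$, and a power of two $h\le m$. Every $h$-th edge has $\pi_{i,t}\le p_t/h^4$. During the epoch and the following marked round, the walker therefore advances by at most $h(1+B)$, where $B$ counts the epoch's rounds with $\upsilon_t\le p_t/h^4$. The counts for different epochs are independent, and
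$$E\,65^{h(1+B)/m}\le\exp\big(65(h/m)(1+P/h^4)\big).$$
Choose the least power of two $h\ge(1+P)^{1/4}$, capped at $m$. Since $1/m\le128\sqrt{\Delta_+}$, the exponent is $O(y+y^4)$ at gap $\Delta_+$. By (4), $W^*\le D^{1/8}$.

Write $I_{a,i}$ for the values along arm $a$, with $I_{a,0}=I_0$ and $I_{a,m+1}=I(V_a^\circ)$. Consider the potential
$$\Phi=\sum_{a=1}^2\Big[\sum_{i=0}^mW_i\,(I_{a,i}-I_{a,i+1})+I_{a,m+1}-1\Big],$$
where the time index of $W$ advances at each product. Initially $\Phi=0$. The $I_{a,i}$ are nonincreasing in $i$, so $I_0\le1+\Phi/2$. The variables $I_{a,i}$ with $i\le m$ have nonnegative coefficients, summing to $2W_m$.

Ignore the factors $1-\eta$ for a moment. A query does not increase $\Phi$. For a product, convexity of $1/x$ gives
$$I_{a,i}'\le(1-\pi_{i,t})I_{a,i}+\pi_{i,t}I_{a,i-1}.$$
Since $I_{a,m}=I_{a,m+1}$ beforehand, (10) shows that $\Phi$ does not increase. A projection changes $\Phi$ by at most
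$$-W_m\xi+\xi+\tau^2+W_0\tau^2\le\xi(33+32W_0-65W_0)\le0.$$

In each case the ideal bounds on the new $I$'s are nonincreasing along the arms, and hence at most $1+\Phi/2$. Restoring the factors $1/(1-\eta)$ therefore multiplies $1+\Phi/2$ by at most $1+2\eta W^*$ per operation. Thus
$$I_0\le\exp\big(2D^{1/40-1/4+1/8}\big)\le2. \qquad\square$$

**Proof of Lemma 3.9.** Start the analogous walker on the tail at $X_{t_0}=0$. Its distribution satisfies
$$P(X_t<i)=(1-\pi_{i,t})P(X_{t-1}<i)+\pi_{i,t}P(X_{t-1}<i-1).$$
Projections do not affect tail sites. By Lemmas 3.7 and 3.8 and induction, using only $\theta_0\ge0$ at the root,
$$\theta_N\ge\tfrac12(1-\eta)^{D^{1/40}}P(X_M<N)\ge\tfrac14P(X_M<N).$$

Call epoch $j$ good if fewer than $n_j-1$ of its rounds have $\upsilon_t\le p_t/(2(1+P_j))$. These events are independent. Each fails with probability at most $2^{-(n_j-1)}\le\min\{1/2,y_j\}$.

Suppose the walker starts a good epoch at or before the first site of its segment. It cannot cross all interior edges during the epoch, so it has not passed the segment after the next marked round. If all epochs are good, then $X_M<N$. Since $\mu_N=\prod_j(1+16y_j)^{-4n_j}$, we obtain
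$$-\log(4\mu_N\theta_N)\le\sum_j\big[4n_j\log(1+16y_j)+2\min\{1/2,y_j\}\big].$$
If $y_j\ge1$, then $n_j=2$. If $y_j<1$, then $n_j\le\ell$ and $n_jy_j=O(1)$. In both cases the summand is $O(\log(1+\ell y_j))$, and $\sum_j\log(1+\ell y_j)=\Lambda_{\Delta_+}((t_0,M])$. □

**Proof of Theorem 3.10.** Lemmas 3.6–3.9 prove the error bound with high probability for the Gaussian mixture. To obtain finite data, take for each edge an independent standard Gaussian $2D\times n'$ matrix $G$. Use the columns of
$$\sqrt{N_0}\,U\Pi(\Sigma_j^{1/2}\otimes I_D)(GG^T/n')^{-1/2}G.$$
The resulting data set has covariance exactly $C$, so full passes are unchanged.

Let $n'\to\infty$ with everything else fixed. By the law of large numbers, $v\le3N_0D$ with probability tending to one. The sampled indices are distinct with probability tending to one. By Lemma A.3(b), the sampled vectors, jointly with $U$ and $\Pi$, converge in total variation to those of the mixture.

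For large $n'$, the random instance is therefore admissible and obeys the error bound with probability at least $0.9$. Averaging gives one fixed admissible instance with this property. □

### A.2 Technical Lemmas

The first lemma is a variant of Mahler's (1962) coefficient inequality.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_S$ be independent and uniform on $[-\varepsilon,\varepsilon]$, and let $p(\xi)=\sum_Bp_B\prod_{s\in B}\xi_s$. For every $B$,*
$$E\log|p(\xi)|\ge\log(\varepsilon^{|B|}|p_B|)-S.$$

*Proof.* For $u$ uniform on $[-1,1]$, we have $E\log|a+u|\ge E\log|u|=-1$. If $|a|\ge1$, then also
$$E\log|a+u|\ge\log|a|+\tfrac12E\log(1-u^2)\ge\log|a|-1.$$
Hence $E\log|a+b\xi_s|\ge\log\max\{|a|,\varepsilon|b|\}-1$. Apply this to one variable at a time. □

The second is a discrete case of Muckenhoupt's (1972) inequality.

**Lemma A.2.** *On the tail, $\sum_{k\ge1}\mu_k\|f_k-f_0\|^2\le\frac1{4\Delta}\sum_i\|f_i-f_{i-1}\|^2/R_i$.*

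*Proof.* Put $\omega_i=T_i^{-1/2}-T_{i-1}^{-1/2}\ge8\Delta R_iT_i^{1/2}$. By Cauchy–Schwarz,
$$\|f_k-f_0\|^2\le T_k^{-1/2}\sum_{i\le k}\|f_i-f_{i-1}\|^2/\omega_i.$$
Multiply by $\mu_k=T_k-T_{k+1}$, sum over $k$, and use $\sum_{k\ge i}\mu_kT_k^{-1/2}\le2T_i^{1/2}$. □

Finally, we use two published facts.

**Lemma A.3.** *Let $G$ be a standard Gaussian $a\times b$ matrix with $a\le b$.*

*(a) (Davidson and Szarek, 2001.) With probability at least $1-2e^{-u^2/2}$, its singular values lie in $[\sqrt b-\sqrt a-u,\ \sqrt b+\sqrt a+u]$.*

*(b) (Diaconis et al., 1992.) For fixed $a$ and $k$, any $k$ distinct columns of $(GG^T/b)^{-1/2}G$ converge in total variation, as $b\to\infty$, to independent standard Gaussian vectors.*
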